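# A Short Regret Analysis for Non-stationary Continuum-armed Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning a hyperparameter online can be modelled as a bandit problem on $[0,1]$ whose Lipschitz reward function changes $\Gamma$ times in $T$ rounds. Lu et al. (WSDM 2022) gave two methods for this problem, SD²ME and AD²ME, and stated a dynamic regret bound of order $\Gamma^{1/4}T^{3/4}$ for each, with logarithms suppressed. We give a proof of about one page that treats sliding windows and discounting together and relies only on Hoeffding's lemma. For SD²ME it establishes the full theorem, with the original parameters and, for sliding windows, a smaller logarithmic factor. For AD²ME we show that the stated bound is false when $\Gamma$ grows polynomially, and we determine the missing factor up to logarithms. After a one-line change to AD²ME, the same short proof gives the stated bound with high probability.

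**KEYWORDS:** continuum-armed bandits, dynamic regret, sliding window, discounting

## 1 INTRODUCTION

The best setting of a hyperparameter in a deployed system moves as the traffic changes, and only the setting in use can be evaluated. Lu et al. [9] model this as a piecewise stationary continuum-armed bandit. Their methods choose optimistically among finitely many active arms, which lie on a fixed grid in SD²ME and are added on demand in AD²ME. Old rewards are forgotten through a sliding window (*hard drop*) or geometric discounting (*soft drop*).

Although the methods are alike, their analyses in [9] are separate. One divides the arms by reward gap and the pulls by sample size in every epoch. The other compares the confidence widths of an arm at different times. Both are written for hard drop only. Soft drop needs more care, because its estimates are biased and its sample sizes are random real numbers. The standard treatment of these issues [5] takes five steps and a peeling inequality, and requires wider confidence intervals than SD²ME has.

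In this paper, we remove these complications with one observation. Since rewards lie in $[0,1]$, *an interval of half-width $\sqrt{L/n}$ can fail only if $n>L$*. In that range, a single Gaussian integral handles the random sample size, and the bias costs only a constant in the exponent. The original widths are therefore valid as they stand, and the regret is bounded by their sum. The proof needs no classification of arms by gap, no peeling and no potential function. We obtain the following results.

- **SD²ME.** We prove Theorem 4.1 of [9] in full, for both kinds of weights.
- **AD²ME.** We do not prove Theorem 4.2 of [9] as published, because it is false. We prove it for all $\Gamma$ once active arms are kept a minimum distance apart. For the unmodified method, we prove it with an extra factor $\min\{\Gamma^{1/6},(T/\Gamma)^{1/16}\}$ and show that this factor is necessary.

The short proof is Section 5.1. The appendices are needed only for the unmodified AD²ME and the lower bounds.

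## 2 RELATED WORK

Uniform discretization of a continuum of arms was analysed by Kleinberg [7]. The activation rule and doubled width of AD²ME come from the zooming algorithm [8], as does the chain of inequalities (9) below. Other algorithms attain the better rate $\tilde O(\Gamma^{1/3}T^{2/3})$, for example Exp3.S [2] on a grid. Nguyen, Gaucher and Vernade [10] attain it without knowing $\Gamma$ and prove it optimal. These results do not bound the regret of the two methods studied here.

The closest analysis is that of Garivier and Moulines [5] for sliding-window and discounted UCB. We borrow their devices of discarding the rounds just after a change and counting pulls in blocks. Their bounds depend on the reward gaps. Their discounted theorem spends half of the width on bias, and so needs a width more than $\sqrt2$ times that of SD²ME. Wei and Srivastava [14] prove worst-case bounds for related policies under a variation budget, using gap thresholds and peeling.

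Bounding regret by a sum of widths is standard. Gajane, Ortner and Auer [4] do so block by block for sliding windows, and [11–13] do so for discounted parametric bandits. The Gaussian integral is the method of mixtures [1, 3], applied to discounted sums by Russac, Vernade and Cappé [12]. We use it only at fixed times, since Wu [15] showed that the time-uniform discounted version fails. The algorithms of [11–13] have regularized estimators and radii designed to fit a concentration inequality. What we add to these ideas is the observation in Section 1, which makes them apply to the plain averages and prescribed widths of [9].

## 3 PRELIMINARY

In round $t=1,\dots,T$, the learner pulls $I_t\in[0,1]$ and observes $r_t(I_t)\in[0,1]$. Given the past and $I_t$, this reward has mean $\mu_t(I_t)$. The functions $\mu_t$ are fixed in advance and are $1$-Lipschitz. The rounds split into at most $\Gamma$ intervals, called *epochs*, on each of which $\mu_t$ does not change, where $1\le\Gamma\le T$. Thus round 1 counts as a change, as in the proofs of [9]; the other convention affects only constants. With $\mu_t^*=\max_a\mu_t(a)$, the dynamic regret is

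$$\mathrm{DR}(T)=\sum_{t=1}^T\big(\mu_t^*-\mu_t(I_t)\big).$$

We write $R=\Gamma^{1/4}T^{3/4}$ and $\ell=\log(2T/\Gamma)$. The symbol $O$ hides only constants, while $\tilde O$ also hides powers of $\log(2T/\delta)$.

We quote one result, Hoeffding's lemma [6]: if $X\in[0,1]$, then $\mathbb E\,e^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for every real $\theta$.

## 4 METHOD

We recall the methods of [9] in a common notation. In round $t$, an earlier round $s$ has weight

$$w_t(s)=\mathbb 1[s\ge t-\lambda]\quad\text{(hard drop)},\qquad w_t(s)=\gamma^{t-s-1}\quad\text{(soft drop)}.\tag{1}$$

The *memory* is $H=\lambda$ or $H=1/(1-\gamma)$, respectively. Let $W_t=\sum_{s<t}w_t(s)$ and

$$n_t(a)=\sum_{s<t:\,I_s=a}w_t(s),\qquad \hat\mu_t(a)=\frac1{n_t(a)}\sum_{s<t:\,I_s=a}w_t(s)r_s(a),\qquad \xi_t(a)=\sqrt{\frac{L_t}{n_t(a)}}.\tag{2}$$

Each method pulls an active arm that maximizes the index

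$$U_t(a)=\hat\mu_t(a)+c\,\xi_t(a),\tag{3}$$

where $\xi_t(a)=U_t(a)=\infty$ if $n_t(a)=0$. The methods differ in $c$, $L_t$ and the active set.

### 4.1 Static Discretization

SD²ME has $c=1$, $L_t=\log W_t$ and active set $\{\rho,2\rho,\dots,\lfloor1/\rho\rfloor\rho\}$. Its parameters in [9] are

$$\lambda=\lfloor6^{1/4}(T/\Gamma)^{3/4}\rfloor,\qquad\gamma=1-6^{-1/4}(\Gamma/T)^{3/4},\qquad\rho=(6/H)^{1/3}.\tag{4}$$

**Theorem 4.1.** *SD²ME with parameters (4) satisfies $\mathbb E[\mathrm{DR}(T)]=O(R\sqrt\ell)$ for hard drop and $\mathbb E[\mathrm{DR}(T)]=O(R\ell)$ for soft drop.*

**Remark 4.1.** The bound is written as $O(R)$ in [9], with logarithms suppressed: the hard-drop proof there ends with a bound of order $R\ell$. Theorem 4.3 below shows that the factor $\sqrt\ell$ cannot be removed.

### 4.2 Adaptive Discretization

AD²ME has $c=2$ and $L_t=\log(2t^{3/2}/\sqrt\delta)$, where $\delta\in(0,1)$. Its parameters in [9] are

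$$\lambda=\lfloor2(T/3\Gamma)^{3/4}\rfloor,\qquad\gamma=1-(3\Gamma/T)^{3/4}.\tag{5}$$

The active set starts empty and never shrinks. An active arm $a$ *covers* the points within distance $\max\{\xi_t(a),\rho\}$ of it. If some point is uncovered at the start of a round, an arbitrary uncovered point is activated, and its infinite width restores the cover. The method of [9] is the case $\rho=0$. We call the case $\rho=H^{-1/3}$ *spaced* AD²ME. Put

$$\kappa=\min\{\Gamma^{1/6},(T/\Gamma)^{1/16}\}.$$

**Theorem 4.2.** *With parameters (5), each of the following holds with probability at least $1-\delta$.*

*(a) Spaced AD²ME has $\mathrm{DR}(T)=O(R\sqrt{L_T})$ for hard drop and $\mathrm{DR}(T)=O(R\sqrt{L_T}+R\ell)$ for soft drop.*

*(b) Unmodified AD²ME has $\mathrm{DR}(T)=\tilde O(\kappa R)$ for either kind of weights.*

Part (b) gives the rate stated in [9] whenever $\Gamma$ is polylogarithmic in $T$. In general, that rate fails.

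**Theorem 4.3.** *Fix $\alpha,\delta\in(0,1)$ and either kind of weights, and let $\Gamma=\lceil T^\alpha\rceil$. For all large $T$, there is an environment with deterministic rewards on which every run of unmodified AD²ME has $\mathrm{DR}(T)=\Omega(\kappa R)$. There is also one on which every run of SD²ME has $\mathrm{DR}(T)=\Omega(R\sqrt\ell)$.*

**Remark 4.2.** For $\alpha=1/2$, AD²ME can thus suffer regret of order $T^{29/32}$, whereas $R$ has order $T^{7/8}$. The faulty step in [9, Section 5.2] bounds the regret of a window by $\pi\sqrt{\lambda^{4/3}L_T}$. Cauchy–Schwarz gives this if at most $\lambda^{1/3}$ arms are pulled in the window. However, arms left over from earlier epochs can far exceed that number.

## 5 ANALYSIS

Under (4) or (5), we have $H\le2T$. If $H<8$, then $T/\Gamma=O(1)$ and trivially $\mathrm{DR}(T)\le T=O(R)$. So assume $H\ge8$, in which case $\Gamma H$ and $TH^{-1/3}$ are both $\Theta(R)$. Let $L=\log H$ for SD²ME and $L=L_T$ for AD²ME, so that $L\ge\max\{1,L_t\}$. By construction, in every round of each method,

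$$\text{every }x\in[0,1]\text{ has an active arm }a\text{ with }|x-a|\le\rho+(c-1)\xi_t(a),\tag{6}$$

where the last term is absent for SD²ME.

Let $D=H$ for hard drop and $D=\lceil H\log(8H)\rceil$ for soft drop. A round is *settled* if it is not among the first $D$ rounds of its epoch. We use three properties of the weights.

- **(W1)** $w_t(s)$ lies in $[0,1]$ and is nonincreasing in $t$, and $W_t\le H$.
- **(W2)** $w_t(s)\ge1/e$ if $t-s\le H$.
- **(W3)** In a settled round, earlier epochs have total weight at most $1/8$, and $W_t\ge H-1$.

These are immediate for hard drop. For soft drop, they follow from $W_t=H(1-\gamma^{t-1})$, $\gamma^{H-1}\ge1/e$ and $\sum_{k\ge D}\gamma^k=H\gamma^D\le1/8$. In particular, $L_t\ge1$ in settled rounds.

### 5.1 Proof of Theorem 4.1

The two lemmas below hold for all the methods of Section 4. Number the arms in order of activation, and arbitrarily for the grid. An arm $a$ *fails* in round $t$ if $n_t(a)>0$ and $|\hat\mu_t(a)-\mu_t(a)|>\xi_t(a)$.

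**Lemma 1.** *For each $k$ and each settled round $t$, the $k$-th arm fails with probability at most $\sqrt{1+4W_t}\;e^{1-2L_t}$.*

*Proof.* Let $x_s=w_t(s)$ if the $k$-th arm is pulled in round $s$, and $x_s=0$ otherwise. Put

$$n=\sum_{s<t}x_s,\qquad S=\sum_{s<t}x_s\big(r_s(I_s)-\mu_s(I_s)\big).$$

Each $x_s$ is determined before the reward of round $s$, and $x_s^2\le x_s$. Applying Hoeffding's lemma round by round gives $\mathbb E\,e^{4zS-2z^2n}\le1$ for every real $z$. Integrate against the standard Gaussian density in $z$ and use $n\le W_t$ to get

$$\mathbb E\exp\Big(\frac{8S^2}{1+4n}\Big)\le\sqrt{1+4W_t}.\tag{7}$$

Suppose the arm fails. Its estimation error is at most $1$, so $n>L_t\ge1$. By (W3), $|S|>\sqrt{L_tn}-\frac18$, and hence $S^2>(L_t-\frac14)n$. Using $n>L_t$ once more,

$$\frac{8S^2}{1+4n}>\Big(2L_t-\frac12\Big)\Big(1-\frac1{1+4n}\Big)>2L_t-1.$$

The lemma follows from (7) and Markov's inequality. □

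**Lemma 2.** *Let $K$ be the final number of active arms, and $N$ the number of settled rounds in which some arm fails. Every run satisfies*

$$\mathrm{DR}(T)\le\Gamma D+N+\rho T+20\,T\sqrt{KL/H}.\tag{8}$$

*Proof.* At most $\Gamma D+N$ rounds are unsettled or contain a failure, and each costs at most $1$. We claim that any other round costs at most $\rho+3\min\{1,\xi_t(I_t)\}$. We may assume $\xi_t(I_t)<1$, so that all indices are finite. Apply (6) to a maximizer of $\mu_t$. The resulting arm $a$ satisfies

$$\mu_t^*-\rho\le\mu_t(a)+(c-1)\xi_t(a)\le U_t(a)\le U_t(I_t)\le\mu_t(I_t)+3\xi_t(I_t),\tag{9}$$

which proves the claim.

Cut time into blocks of $\lceil H\rceil$ rounds. If round $t$ is the $j$-th pull of $I_t$ in its block, then $n_t(I_t)\ge(j-1)/e$ by (W2). Hence

$$\min\{1,\xi_t(I_t)\}\le\sqrt{2eL/j}.\tag{10}$$

An arm pulled $m$ times in a block therefore contributes at most $2\sqrt{2eLm}$ to $\sum_t\min\{1,\xi_t(I_t)\}$. There are at most $K\lceil T/H\rceil\le2KT/H$ arm–block pairs, and their values of $m$ add up to $T$. By Cauchy–Schwarz, the sum is at most $4\sqrt e\,T\sqrt{KL/H}$. Finally, $12\sqrt e<20$. □

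For SD²ME, we have $K\le H^{1/3}$ and $e^{-2L_t}=W_t^{-2}$. Lemma 1 and (W3) give $\mathbb E N=O(TKH^{-3/2})=O(T/H)$. By (8),

$$\mathbb E[\mathrm{DR}(T)]\le\Gamma D+O\big(TH^{-1/3}\sqrt{\log H}\big)=\Gamma D+O(R\sqrt\ell).$$

The term $\Gamma D$ is $O(R)$ for hard drop and $O(R\ell)$ for soft drop. This proves Theorem 4.1. □

### 5.2 Proof of Theorem 4.2

In round $t$, at most $t$ arms are active, $1+4W_t\le4t$, and $e^{-2L_t}=\delta/(4t^3)$. Settled rounds have $t\ge9$, so Lemma 1 gives

$$\Pr[N>0]\le\frac{e\delta}2\sum_{t\ge9}t^{-3/2}\le\frac{e\delta}{\sqrt8}<\delta.$$

In spaced AD²ME, active arms are more than $H^{-1/3}$ apart, so $K\le1+H^{1/3}$. When $N=0$, (8) yields $\mathrm{DR}(T)\le\Gamma D+O(R\sqrt{L_T})$. This is part (a).

For part (b), only the bound on $K$ changes.

**Lemma 3.** *In unmodified AD²ME, active arms are more than $H^{-1/2}$ apart, so $K\le1+\sqrt H$. If $N=0$, then also $K=O((\Gamma D)^{1/3})$.*

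The proof is in Appendix A. Substituting the two bounds in (8) gives

$$\mathrm{DR}(T)=\tilde O\big(R\min\{H^{1/12},\Gamma^{1/6}\}\big)=\tilde O(\kappa R).\qquad\square$$

## 6 CONCLUSION AND FUTURE WORK

One concentration lemma and one counting argument bound the regret of both discretizations under both kinds of weights. The discretization enters only through the resolution $\rho$ and the number of arms $K$. This also locates the defect of AD²ME, which forgets rewards but keeps every arm. Our spacing rule repairs the worst case at the price of limiting how far the method can zoom. A rule that retires old arms might avoid this price, and we have not analysed one.

## A PROOF OF LEMMA 3

For $t\ge2$ we have $L_t\ge1$, so every width is at least $H^{-1/2}$. The activation rule then gives the first claim.

Now assume $N=0$, and let $r=(\Gamma D)^{-1/3}\le1/2$. Call an arm $a$ *heavy* if it is pulled in some round $t$ with $\xi_t(a)\le2r$, and call such a round a *witness* for $a$. We count the arms with a witness in a given epoch, which starts in round $\tau$.

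*Unsettled witnesses.* If $a$ has one, then $n_\tau(a)$ plus the number of pulls of $a$ in $[\tau,\tau+D)$ is at least $1/(4r^2)$, by (W1). Summed over all arms, these quantities are at most $H+D\le2D$. So there are at most $8Dr^2$ such arms.

*Settled witnesses.* If $a$ has one, then by (9) its mean in this epoch is within $6r$ of the optimum. In the last settled witness $t$ of the epoch, every such $a$ is active and satisfies

$$\mu_t^*-6r+\xi_t(a)\le U_t(a)\le U_t(I_t)\le\mu_t^*+6r.$$

Hence $n_t(a)\ge1/(144r^2)$, and there are at most $144Hr^2$ such arms.

In total, at most $152\,\Gamma Dr^2$ arms are heavy.

Next, suppose an arm is activated in round $u$ within distance $r$ of an older arm $a$. Then $\xi_u(a)<r$. At the last pull $t<u$ of $a$,

$$n_t(a)\ge n_u(a)-1>L_u/r^2-1\ge L_t/(4r^2),$$

so $a$ is heavy. Among the $K-1$ gaps between neighbouring arms of the final active set, at most $1/r$ are longer than $r$, and each of the others has a heavy endpoint. Therefore

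$$K\le1+1/r+304\,\Gamma Dr^2=1+305(\Gamma D)^{1/3}.\qquad\square$$

## B PROOF OF THEOREM 4.3

The first half of the environment forces AD²ME to activate many arms. The second half has a peak too low to be exploited among that many arms. All rewards equal their means.

We need two facts. In a settled round, (W3) bounds the estimation error of an arm with $n=n_t(a)>0$ by $\min\{1,1/(8n)\}\le(8n)^{-1/2}\le\xi_t(a)/2$. Thus

$$\mu_t(a)+(c-\tfrac12)\xi_t(a)\le U_t(a)\le\mu_t(a)+3\xi_t(a).\tag{11}$$

Also, (10) holds for any block of $\lceil H\rceil$ consecutive rounds. In such a block, for $0<y\le1$,

$$\text{each arm is pulled at most }2eL/y^2\text{ times with width at least }y.\tag{12}$$

**First half.** Let $G=\min\{\Gamma-1,\lfloor\sqrt{H/L}\rfloor\}$, and divide $[0,1]$ into closed intervals $J_1,\dots,J_G$ of equal length. Let $d_i(a)$ be the distance from $a$ to $J_i$. Split the first $\lfloor T/2\rfloor$ rounds into $G$ epochs of length at least $2D$, which is possible because $\Gamma D=o(T)$. In epoch $i$, set $\mu_t(a)=1-d_i(a)$.

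Let $\mathcal B$ be the active set of AD²ME after these epochs, and let $M=|\mathcal B|$. At least $G/2$ of the intervals have at most $2M/G$ points of $\mathcal B$ in their interior. Each such interval $J_i$ contains a point $x$ at distance at least $h=1/(4M+2G)$ from $\mathcal B$.

In a settled round of epoch $i$, an arm $a$ covering $x$ has $\xi_t(a)\ge h$ and $\mu_t(a)\ge1-\xi_t(a)$. By (11),

$$1+h/2\le U_t(a)\le U_t(I_t)\le1-d_i(I_t)+3\xi_t(I_t).$$

Hence $\xi_t(I_t)\ge(h+d_i(I_t))/6$. Applying (12) to $\lceil H\rceil$ consecutive settled rounds gives

$$H\le72eL\sum_{a\in\mathcal B}\big(h+d_i(a)\big)^{-2}.$$

Sum this over the at least $G/2$ intervals above. For each fixed $a$,

$$\sum_i\big(h+d_i(a)\big)^{-2}\le3h^{-2}+2\sum_{k\ge1}(G/k)^2=O\big((M+G)^2\big).$$

It follows that $M(M+G)^2=\Omega(GH/L)$. Since $G^3\le GH/L$, we obtain $M\ge c_0(GH/L)^{1/3}$ in every run, for an absolute constant $c_0>0$.

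**Second half.** Put $m=c_0(GH/L)^{1/3}$ for AD²ME and $m=\lfloor1/\rho\rfloor$ for SD²ME. In both cases, at least $m$ arms are now active, $m=O(\sqrt H)$, and $L=o(m)$. In all remaining rounds, set

$$\mu_t(a)=\max\{\varepsilon-a,0\},\qquad\varepsilon=\tfrac16\sqrt{Lm/H}=o(1).$$

The environment has $G+1\le\Gamma$ epochs and does not depend on the run.

In a settled round of this last epoch, $L_t\ge L/2$ and some active arm has $n_t(a)\le H/m$. By (11), the index of that arm is at least $2\varepsilon$. Hence $2\varepsilon\le\varepsilon+3\xi_t(I_t)$, that is, $\xi_t(I_t)\ge\varepsilon/3$. By (12), each arm is pulled in only $O(T/m)$ of these rounds.

The number of arms ever active in $[0,\varepsilon]$ is at most $1+\varepsilon\sqrt H=O(\sqrt{Lm})$ for AD²ME, by Lemma 3. For SD²ME it is at most $\varepsilon/\rho=O(\sqrt L)$. Both numbers are $o(m)$. So in $T/2-o(T)$ rounds the pulled arm has mean $0$ and regret $\varepsilon$, which gives

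$$\mathrm{DR}(T)=\Omega\big(T\sqrt{Lm/H}\big).$$

This is $\Omega(R\,G^{1/6}L^{1/3})=\Omega(\kappa R)$ for AD²ME and $\Omega(R\sqrt\ell)$ for SD²ME. □
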